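# A short stability proof for the direct homography observer on SL(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouazza, van Goor, Mahony and Hamel proposed an observer that estimates a homography from image intensities when the group velocity is known. They obtain its local asymptotic stability from the Hessian of a photometric cost and LaSalle's theorem. This paper proves the result by differentiating the squared Frobenius norm of the error once. Under the same spanning condition on the image gradients, the argument gives monotone exponential decay of small errors. It applies to continuously differentiable images and, with a short supplement, to differentiable images with square integrable gradient. An example shows that differentiability alone is not sufficient.

## 1 Introduction

Two views of a plane differ by a homography, which may be identified with an element of $\mathbf{SL}(3)$ [1]. It can be estimated from matched features or directly from pixel intensities [2]. For a moving camera, observers on $\mathbf{SL}(3)$ combine the visual data with velocity measurements [3, 4].

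An observer driven by intensities was introduced by Bouazza, van Goor, Mahony and Hamel [5]. Their main result, Theorem 1, is the local asymptotic stability of its error system. The hypotheses come from their Lemma 2: the image is differentiable and its gradients satisfy a spanning condition. The proof of that lemma also uses the continuity of the gradient.

The only earlier proof known to us is the one in [5]. It computes the first and second derivatives of a photometric cost on the group, shows that the Hessian is non-degenerate, differentiates the cost along trajectories, and applies LaSalle's theorem. This shows that the correction term tends to zero. One must still know that the identity is an isolated zero of the correction. That takes a further use of the Hessian, left implicit in [5], since minima and stable equilibria need not correspond [6]. For point features, the corresponding step is done algebraically in [4].

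This paper takes the squared norm of the error as the Lyapunov function. Its derivative is a negative multiple of the integral of a product, and the two factors agree to first order. Stability and attraction then follow from one differential inequality. The photometric cost, its derivatives, the invariance principle and the isolation step all drop out. The proof needs no chart on the group, no linearisation theorem and no derivative of the correction term.

Monitoring the distance to the solution is a classical device for Landweber iteration and its continuous version [7, 8]; see also [9]. Keeping the leading term at an equilibrium goes back to Lyapunov. For image translations, Vural and Frossard [10] study the related property that the cost increases along rays. The observer, the spanning condition and the positivity argument in Lemma 1 are from [5], and we claim no priority for the exponential rate. Our contribution is the short proof and the treatment of image regularity. The extension in [5] to partially known velocity is not considered.

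Section 2 fixes the notation. Section 3.1 contains the whole proof for continuously differentiable images, and Section 3.2 weakens continuity of the gradient to square integrability. Section 4, on which the proof does not depend, shows that the exponent two cannot be lowered. Section 5 concludes.

## 2 Preliminary material

### 2.1 Notation

The unit sphere of $\mathbb R^3$ is $\mathbb S^2$, with area element $d\mathbf x$. For $3\times3$ matrices, $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$ and $|A|^2:=\langle A,A\rangle$. In particular,

$$\langle A,\mathbf y\mathbf x^\top\rangle=\mathbf y^\top A\mathbf x .$$

The derivative $Df$ of a scalar function is a row vector.

### 2.2 The group $\mathbf{SL}(3)$

The group $\mathbf{SL}(3)$ consists of the real $3\times 3$ matrices of determinant one, and $\mathfrak{sl}(3)$ of those of trace zero. If $I_3+Z\in\mathbf{SL}(3)$, then $1=\det(I_3+Z)=1+\operatorname{tr}Z+O(|Z|^2)$ as $Z\to0$. Hence

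$$\operatorname{tr}Z=O(|Z|^2). \tag{1}$$

### 2.3 Images as maps on rays

The reference image is a differentiable map $\mathring I:\mathcal S\to[0,1]$ on an open set $\mathcal S\subseteq\mathbb S^2$. The region of interest $\mathcal X$ is a non-empty open subset of the sphere, or the projection onto the sphere of a closed image rectangle. Its closure lies in $\mathcal S$, so that small warps of the image are defined on $\mathcal X$. We write $\|\cdot\|$ for the $L^2$ norm in the variable $\mathbf x\in\mathcal X$.

Extend the image along rays by

$$f(\mathbf y):=\mathring I(\mathbf y/|\mathbf y|).$$

On the sphere, the Euclidean gradient of a function that is constant on rays is tangent and equals the spherical gradient. Thus $\operatorname{grad}\mathring I(\mathbf x)\mathbf x^\top$ has trace zero, and the function

$$\ell_Z(\mathbf x):=Df(\mathbf x)Z\mathbf x=\big\langle Z,\operatorname{grad}\mathring I(\mathbf x)\mathbf x^\top\big\rangle$$

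does not change when a multiple of $I_3$ is added to $Z$.

## 3 Observer analysis

Let $H\in\mathbf{SL}(3)$ satisfy $\dot H=HU$, with $U\in\mathfrak{sl}(3)$ known. The camera measures $I(\mathbf x)=f(H\mathbf x)$. For an estimate $\hat H\in\mathbf{SL}(3)$, the warped image is $I^e(\mathbf x):=I(\hat H^{-1}\mathbf x/|\hat H^{-1}\mathbf x|)$. The observer of [5], with gain $k_\Delta>0$, is

$$\dot{\hat H}=\hat HU+\Delta\hat H,\qquad \Delta=k_\Delta\int_{\mathcal X}\big(I^e(\mathbf x)-\mathring I(\mathbf x)\big)\operatorname{grad}I^e(\mathbf x)\,\mathbf x^\top d\mathbf x. \tag{2}$$

The gradient is tangent to the sphere, so $\Delta\in\mathfrak{sl}(3)$. The error $E:=\hat HH^{-1}$ obeys

$$\dot E=\Delta E. \tag{3}$$

Put $G:=E^{-1}$ and $Z:=G-I_3$. Then $I^e(\mathbf x)=f(G\mathbf x)$ and $\operatorname{grad}I^e(\mathbf x)^\top=Df(G\mathbf x)G$. Consequently, for every matrix $B$,

$$\langle B,\Delta\rangle=k_\Delta\int_{\mathcal X}\big(f(G\mathbf x)-f(\mathbf x)\big)\,Df(G\mathbf x)GB\mathbf x\;d\mathbf x. \tag{4}$$

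In particular, (3) is autonomous and has an equilibrium at $I_3$.

### 3.1 Stability of the homography observer

The spanning condition of [5] is

$$\operatorname{Span}\{\operatorname{grad}\mathring I(\mathbf x)\mathbf x^\top\mid\mathbf x\in\mathcal X\}=\mathfrak{sl}(3). \tag{5}$$

**Lemma 1.** *If $\mathring I$ is continuously differentiable and satisfies (5), then*

$$\lambda:=\min\{\|\ell_W\|^2\mid W\in\mathfrak{sl}(3),\ |W|=1\}>0.$$

*Proof.* The minimum is attained by compactness. If $\|\ell_W\|=0$, then $\ell_W$ vanishes on $\mathcal X$ by continuity. By (5), $W$ is then orthogonal to $\mathfrak{sl}(3)$, which is impossible for a unit vector of $\mathfrak{sl}(3)$. ∎

**Theorem 1.** *Let $\mathring I$ be continuously differentiable and satisfy (5). For every $\mu\in(0,k_\Delta\lambda)$ there is $r>0$ such that each solution of (3) with $|E(0)^{-1}-I_3|<r$ extends to all $t\ge0$ and satisfies*

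$$|E(t)^{-1}-I_3|\le e^{-\mu t}\,|E(0)^{-1}-I_3|. \tag{6}$$

*In particular, $E=I_3$ is locally asymptotically stable.*

*Proof.* From (3), $\dot Z=-G\dot EG=-G\Delta$. Taking $B=G^\top Z$ in (4) gives

$$\frac12\frac{d}{dt}|Z|^2=-k_\Delta\int_{\mathcal X}\big[f(\mathbf x+Z\mathbf x)-f(\mathbf x)\big]\,\big[Df(G\mathbf x)GG^\top Z\mathbf x\big]\,d\mathbf x. \tag{7}$$

The derivative $Df$ is uniformly continuous near the compact set $\overline{\mathcal X}$. Together with the mean value theorem, this yields, as $Z\to0$,

$$\|Df(G\,\cdot)-Df\|=o(1),\qquad \|f(G\,\cdot)-f-\ell_Z\|=o(|Z|). \tag{8}$$

Since $GG^\top\to I_3$, both brackets in (7) equal $\ell_Z$ up to an error of norm $o(|Z|)$. Also $\|\ell_Z\|=O(|Z|)$, so the integral is $\|\ell_Z\|^2+o(|Z|^2)$. Applying Lemma 1 to the traceless part of $Z$ and then using (1), we get

$$\|\ell_Z\|^2\ge\lambda\big(|Z|^2-\tfrac13(\operatorname{tr}Z)^2\big)=\lambda|Z|^2+O(|Z|^4).$$

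Hence there is $r>0$ such that

$$\frac{d}{dt}|Z|^2\le-2\mu|Z|^2\qquad\text{whenever }|Z|\le r.$$

A solution with $|Z(0)|<r$ therefore stays in the compact set $\{|Z|\le|Z(0)|\}$ and satisfies (6). The vector field is continuous by (4), so solutions exist and continue for all $t\geq 0$. Uniqueness is not needed, because the estimate holds for every solution. Finally, inversion is a homeomorphism of $\mathbf{SL}(3)$ fixing $I_3$, so (6) gives both stability and attraction for $E$. ∎

**Remark 1.** The same proof applies when the integral in (2) is replaced by a sum over finitely many pixels, provided that $\mathring I$ is continuously differentiable and (5) holds for those pixels. One reads $\|\cdot\|^2$ as the corresponding sum of squares.

### 3.2 Images with discontinuous gradient

Continuity of the gradient was used only for (8), for continuity of the vector field, and for $\lambda>0$. All three hold under a weaker assumption. We use the following form of the fundamental theorem of calculus [11, Theorem 7.21]:

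> If $g$ is differentiable at every point of $[a,b]$ and $g'$ is Lebesgue integrable, then $g(b)-g(a)=\int_a^bg'$.

**Proposition 1.** *The conclusions of Lemma 1 and Theorem 1 hold if $\mathring I$ is differentiable, satisfies (5), and has a square integrable gradient on a neighbourhood of $\overline{\mathcal X}$.*

*Proof.* We check the three facts in turn.

*Continuity of the vector field.* Let $K\subseteq\mathcal S$ be a compact neighbourhood of $\overline{\mathcal X}$ on which the gradient is square integrable. Define

$$(T_Gg)(\mathbf x):=|G\mathbf x|^{-1}g(G\mathbf x/|G\mathbf x|).$$

By a change of variables, the operators $T_G:L^2(K)\to L^2(\mathcal X)$ are uniformly bounded for all matrices $G$ near $I_3$. The map $G\mapsto T_Gg$ is continuous when $g$ is continuous, and hence for every $g\in L^2(K)$ by density. Since $T_G(Df)=Df(G\,\cdot)$, we obtain the first part of (8). By (4), we also obtain the continuity of $\Delta$ near $I_3$.

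*The expansion.* By Fubini's theorem, $s\mapsto Df(\mathbf x+sZ\mathbf x)$ is integrable on $[0,1]$ for almost every $\mathbf x$. For such $\mathbf x$,

$$f(G\mathbf x)-f(\mathbf x)-\ell_Z(\mathbf x)=\int_0^1\big(Df(\mathbf x+sZ\mathbf x)-Df(\mathbf x)\big)Z\mathbf x\,ds.$$

Minkowski's inequality now gives the second part of (8) from the first.

*Positivity.* Suppose that $\ell_W=0$ almost everywhere on $\mathcal X$. As in Lemma 1, it suffices to show that $\ell_W(\mathbf p)=0$ for every $\mathbf p\in\mathcal X$.

Let $\mathbf p$ be an interior point and $\delta>0$ small. By Fubini's theorem, for almost every $\mathbf x$ near $\mathbf p$, the differentiable function $s\mapsto f(e^{sW}\mathbf x)$ has zero derivative almost everywhere on $[0,\delta]$. It is therefore constant. By continuity of $f$, it is also constant for $\mathbf x=\mathbf p$, and so $\ell_W(\mathbf p)=0$.

If $\mathbf p$ is on the boundary of a closed rectangle, choose $\mathbf y$ so that $\mathbf y+\theta W\mathbf p$ points strictly inwards at $\mathbf p$ for all $\theta\in[0,1]$. Any sufficiently large multiple of a strictly inward vector will do. For small $s>0$, the arc $\theta\mapsto e^{\theta sW}(\mathbf p+s\mathbf y)$ projects into the interior of $\mathcal X$. Hence $f(e^{sW}(\mathbf p+s\mathbf y))=f(\mathbf p+s\mathbf y)$. Differentiating at $s=0^+$ gives $\ell_W(\mathbf p)=0$.

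The proof of Theorem 1 now applies unchanged. ∎

## 4 Role of the hypotheses

Condition (5) cannot be omitted, since a constant image gives $\Delta\equiv0$. The next result shows that the differentiability assumption in [5] must also be understood to include some control of the gradient.

**Proposition 2.** *There is a differentiable image, satisfying (5) on a square region, whose gradient lies in $L^q(\mathcal S)$ for every $1\le q<2$ and for which $I_3$ is a limit of other equilibria of (3). For this image, $I_3$ is not asymptotically stable.*

*Proof.* Use the coordinates $w=(u,v)=(x_1/x_3,x_2/x_3)$ on the upper hemisphere. Let $\mathcal X=\{|u|,|v|<3\}$ and $\mathcal S=\{|u|,|v|<4\}$. Choose a non-zero smooth function $b\ge0$ supported in $[0,1]$, and put $\beta(s):=b(s)+b(s-2)$. For $j\ge2$, define

$$\varepsilon_j:=2^{-j^2},\qquad \psi_j(s):=j!\,\varepsilon_j^{1/2}\,\beta\Big(\frac{s-2^{-j}}{\varepsilon_j}\Big),\qquad \psi:=\sum_{j\ge2}\psi_j.$$

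Take

$$\mathring I:=u^4+v^4+\psi(\log|w|),$$

where the last term is zero for $|w|\le1$. Multiplying by a positive constant brings the range into $[0,1]$ without changing the equilibria.

*Regularity.* The $\psi_j$ have disjoint supports in $(0,\frac12)$, accumulating only at $0$, and $\sup\psi_j=o(2^{-j})$. Thus $\psi$ is differentiable everywhere, with $\psi'(0)=0$. Moreover,

$$\int|\psi_j'|^q=(j!)^q\,\varepsilon_j^{1-q/2}\int|\beta'|^q,$$

which is summable for $q<2$.

*The spanning condition.* If $\ell_W$ vanishes on the disc $|w|<1$, then

$$x_3\big(x_1^3(W\mathbf x)_1+x_2^3(W\mathbf x)_2\big)=(x_1^4+x_2^4)(W\mathbf x)_3$$

as polynomials. Comparing coefficients shows that $W$ is a multiple of $I_3$. This proves (5).

*The image error under zooms.* Let $A:=\frac13\operatorname{diag}(1,1,-2)$. The matrix $G_\tau:=e^{\tau A}$ acts by $w\mapsto e^\tau w$, so it translates $s=\log|w|$ by $\tau$. The area element has a continuous positive density in $s$ and the polar angle. We estimate

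$$N(\tau):=\|f(G_\tau\,\cdot)-f\|$$

at $\tau=\varepsilon_j$ and $\tau=2\varepsilon_j$.

The $L^2(\mathbb R)$ norms of $\psi_i'$ and $\psi_i$ are fixed multiples of $i!$ and $i!\,\varepsilon_i$, respectively. The polynomial and the terms with $i\ne j$ therefore contribute

$$O\Big(\varepsilon_j\sum_{i<j}i!+\sum_{i>j}i!\,\varepsilon_i\Big)=o(j!\,\varepsilon_j).$$

For the remaining term, $\beta(\cdot+1)-\beta$ consists of four non-overlapping translates of $\pm b$, whereas $\beta(\cdot+2)-\beta$ consists of two. Hence, for a constant $c>0$,

$$N(\varepsilon_j)=(2c+o(1))\,j!\,\varepsilon_j,\qquad N(2\varepsilon_j)=(\sqrt2\,c+o(1))\,j!\,\varepsilon_j.$$

Since $N$ is continuous and $N(0)=0$, it has a local maximum at some $\tau_j\in(0,2\varepsilon_j)$ for all large $j$.

*The equilibria.* The first two steps in the proof of Proposition 1, with $L^1$ in place of $L^2$, show that $\tau\mapsto f(G_\tau\,\cdot)$ is continuously differentiable in $L^1(\mathcal X)$ for small $\tau$. It is also continuous in the uniform norm. Therefore $N^2$ is differentiable, and (4) gives

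$$\frac{d}{d\tau}N(\tau)^2=\frac{2}{k_\Delta}\langle A,\Delta\rangle,$$

with $\Delta$ evaluated at $G=G_\tau$.

Let $R$ change the sign of $x_1$, change the sign of $x_2$, or exchange $x_1$ and $x_2$. Each such $R$ preserves $f$ and $\mathcal X$ and commutes with $G_\tau$. Substitution in (2) gives $R\Delta R^\top=\Delta$, so the traceless matrix $\Delta$ is a multiple of $A$. At $\tau=\tau_j$ it is also orthogonal to $A$, and hence zero. The matrices $G_{\tau_j}^{-1}\ne I_3$ are thus equilibria converging to $I_3$. ∎

## 5 Conclusion

Under the spanning condition (5), local stability of the direct homography observer follows from identity (7), whose two factors have the same first-order part. This gives monotone exponential decay of small errors without the photometric cost or an invariance principle. The result holds for differentiable images whose gradient is square integrable near the closure of the region of interest, and no smaller integrability exponent suffices.
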